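# Identification of generic point delays and step weights from arbitrarily short records

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ be the stationary solution of the affine stochastic delay differential equation

$$dX(t)=\Big(\int_{-r}^0X(t+s)\,da(s)\Big)dt+dW(t).$$

Suppose that $N$ independent records of length $\ell>0$ are observed, where $\ell$ may be far smaller than the memory $r$. For $\ell<r$ a general weight $a$ cannot be identified.

We consider two classes of weights, finite sums of point delays and step functions. Such a weight is called nondegenerate if two of its lags have an irrational ratio and an explicit coprimality condition holds. Given such lags, almost all coefficients satisfy this condition. We prove that a nondegenerate weight is determined within its class by the covariance function on any open interval, even modulo smooth functions. Neither the number of lags nor a bound on the memory has to be known.

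One estimator attains the optimal rate $N^{-1/2}$ for the lags and coefficients, uniformly near every nondegenerate weight, except for point delays whose lags, together with zero, are symmetric about $r/2$. For $\ell<r$ this exception is real: the local minimax risk is then at least of order $N^{-1/3}$.

## 1 Introduction

Data from a system with memory often come as many short records instead of one long trajectory. If the records are shorter than the delays, none of them contains a state of the system together with the delayed reaction to it. One would not expect to recover the delays from such data. We show that for two standard classes of models this is nevertheless possible in the generic case.

### The model

We use the setting of Reiß (2002, Chapter 2). A weight is a finite signed measure $a$ on some interval $[-r,0]$. It is *stable* if

$$\chi_a(\lambda)=\lambda-\int_{-r}^0e^{\lambda s}\,da(s)$$

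has no zero with $\operatorname{Re}\lambda\ge0$. The equation then has a unique stationary solution. It is a centred Gaussian process, and its covariance function $q_a$ satisfies

$$\hat q_a(\xi)=|\chi_a(i\xi)|^{-2},\qquad q_a'(t)=\int_{-r}^0q_a(t+s)\,da(s)\quad(t>0),\qquad q_a'(0+)=-\tfrac12.\tag{1.1}$$

Knowing the law of a record $(X(t),\,0\le t\le\ell)$ amounts to knowing $q_a$ on $[0,\ell]$.

### The identification problem

Reiß (2002, 2005) estimates the weight by solving the second equation in (1.1) for $a$. This uses the covariance function on the whole interval $[0,r]$. We ask when a shorter piece suffices.

The known facts point towards a negative answer. A positive definite function on an interval usually has many continuations (Krein 1940). In parametric models, Küchler and Sørensen (2013) build estimators from the first few covariances of a sampled solution, with identifiability as a hypothesis (their Conditions 4.1 and 4.3). They note that it can fail. For $a=b(\delta_0+\delta_{-r})$ with $b<0$, the formula of Küchler and Mensch (1992) gives $q_a(t)=(r-b^{-1})/4-t/2$ on $[0,r]$, so only $r-b^{-1}$ is visible.

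In control theory $q_a$ is the scalar delay Lyapunov matrix. For commensurate delays it can be computed from ordinary differential equations; see the account in Michiels and Zhou (2018). Rocha, Mondié and Di Loreto (2016) study the jumps of its derivative for difference equations. We know of no earlier identification theorem of the kind below.

### The main results

We treat sums of point delays and step functions. Their *lags* are the positions of the atoms or of the jumps.

Theorem 1 compares a nondegenerate stable weight with an arbitrary stable weight of the same class. If their covariance functions differ by a $C^\infty$-function on one open interval, the weights coincide. The reason is that the kink of $q_a$ at zero is passed on to sums and differences of the lags. For incommensurate lags these points are dense, and the singularities in any interval encode the entire weight.

Theorems 2 and 3 give the statistical consequences. For $\ell<r$, the local minimax rate at a nondegenerate weight is $N^{-1/2}$ if and only if the weight is not a sum of point delays with symmetric lags. For each $\ell>0$ and each number $k\ge2$ of lags, the rate $N^{-1/2}$ holds on an open set of parameters of full measure. It therefore does not depend on the lag ratios being exactly irrational.

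### A guide to the proofs

Section 2 introduces the weights, and Section 3 contains the main tool. Identification is proved in Section 4, and upper and lower risk bounds in Sections 5 and 6.

Several classical devices are used. Exponential sums are factorized as Laurent polynomials, following Ritt (1927). The dimension count in Lemma 2 is the one from the proof of Bézout's theorem. The last step of Theorem 1 adapts the Wronskian proof of the polynomial $abc$ theorem of Stothers (1981) and Mason (1984). Lemma 3 is a standard estimate for Gaussian measures, cf. Ibragimov and Rozanov (1978, Chapter III).

We write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ and $\langle\xi\rangle=1+|\xi|$. The symbol $\lesssim$ denotes an inequality up to a constant.

## 2 Elementary weights

*We first show that short records call for a restriction on the weights. We then describe our two classes by exponential sums and prove that nondegeneracy is the typical case.*

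### 2.1 General weights

Put $\mathcal W=L^2([-r,0])\oplus\operatorname{span}(\delta_{-r},\delta_0)$. The following statement is Krein's non-uniqueness in the present setting.

**Proposition 1.** *Let $a$ be a stable weight on $[-r,0]$ and $0<\ell<r$. Let $h\in C^\infty(\mathbb R)$ be real, even and supported in $\{\ell<|t|<r\}$. If $\|h\|_{C^3}$ is small enough, there is a stable weight $\tilde a\in a+\mathcal W$ with $q_{\tilde a}=q_a+h$ on $[-r,r]$.*

*Proof.* Let $Q_a$ and $Q^h$ be the integral operators on $[-r,0]$ with kernels $q_a(t-s)$ and $h(t-s)$. We use four facts from Reiß (2002, Sections 2.1, 2.3, 3.1, 3.2). Stability is an open condition, even under weak convergence. The function $q_a$ lies in $H^2([0,r])$. The operator $Q_a$ is injective on measures. It maps $L^2$ continuously onto a subspace of $H^2$ of codimension at most two.

Hence $Q_a:\mathcal W\to H^2$ is an isomorphism. For small $h$ the equation

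$$(Q_a+Q^h)b=h'(-\,\cdot)-Q^ha$$

has a small solution $b\in\mathcal W$, and $\tilde a=a+b$ is stable. By (1.1), $p=q_a+h$ solves the delay equation with weight $\tilde a$ on $(0,r]$. Continue $p$ beyond $r$ by this equation, and to $\mathbb R$ by symmetry. Then $p$ decays exponentially.

The distribution with Fourier transform $\chi_{\tilde a}(-i\xi)\chi_{\tilde a}(i\xi)\hat p(\xi)$ is even and vanishes on $(0,\infty)$. It differs from $-p''$, and hence from $\delta_0$, by a bounded function. It therefore equals $\delta_0$, which means $p=q_{\tilde a}$. ∎

### 2.2 Exponential sums

**Definition 1.** Let $0=r_0<r_1<\dots<r_k=r$, and let $a_0,\dots,a_k$ be real with $a_1,\dots,a_k\neq0$. The *elementary weights* of type $n=1$ and $n=2$ with lags $r_1,\dots,r_k$ are, respectively,

$$a=\sum_{j=0}^ka_j\delta_{-r_j}\qquad\text{and}\qquad da(s)=\sum_{j=0}^ka_j\mathbf 1_{\{s\le-r_j\}}\,ds,\quad\sum_{j=0}^ka_j=0.$$

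The lags are *symmetric* if $r_j+r_{k-j}=r$ for all $j$.

Type 2 comprises all step functions with bounded support in $(-\infty,0]$.

Let $\Gamma\subset\mathbb R$ be a finitely generated group containing all lags under consideration. Let $\mathcal R=\mathbb C[\Gamma]$ be the ring of finite sums $Y=\sum_\gamma y_\gamma z^\gamma$. A basis of $\Gamma\cong\mathbb Z^d$ identifies $\mathcal R$ with the Laurent polynomials in $d$ variables. Thus $\mathcal R$ and $\mathcal R[\lambda]$ have unique factorization, and their units are the terms $cz^\gamma$ with $c\ne0$.

Two nonzero elements are coprime exactly when multiplication by one is injective modulo the other. This does not depend on $\Gamma$, because a larger group ring is a free $\mathcal R$-module.

The *exponents* of $Y$ are the real numbers $\gamma$ with $y_\gamma\ne0$. The *width* $w(Y)$ of $Y\neq0$ is the largest exponent minus the smallest. Widths add under multiplication, so

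$$Y\text{ divides no nonzero element of width less than }w(Y).\tag{2.1}$$

Write $Y^*=\sum y_\gamma z^{-\gamma}$. For an elementary weight of type $n$ put

$$P=\sum_{j=0}^ka_jz^{r_j},\qquad P^\circ=(-1)^nP^*,\qquad D=P-P^\circ.$$

For $k\ge1$ we have $w(P)\le r$ and $w(D)=2r$. We evaluate these expressions at a frequency $\xi$ by setting $\lambda=i\xi$ and $z^\gamma=e^{-i\xi\gamma}$. Then $\chi_a=\lambda^{1-n}(\lambda^n-P)$, and for stable weights and $\xi\neq0$

$$\hat q_a=\frac{-\lambda^{2n-2}}{(\lambda^n-P)(\lambda^n-P^\circ)}.\tag{2.2}$$

### 2.3 Nondegeneracy

**Definition 2.** An elementary weight is *nondegenerate* if two of its lags have an irrational ratio and $D$ is coprime to $P-c$ for every $c\in\mathbb C$.

In this case $D$ is coprime to $f(P)$ for every nonzero polynomial $f$ with complex coefficients.

**Proposition 2.**

1. *Let $k\ge2$ and let $r_1,\dots,r_k$ be linearly independent over $\mathbb Q$. Then the weight is nondegenerate unless $k=2$, $|a_1|=|a_2|$ and, for type 1, also $a_0=0$.*
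2. *Fix any lags of which two have an irrational ratio. Then Lebesgue-almost every choice of coefficients gives a nondegenerate weight.*

*Proof.* Let $\Gamma$ be generated by the lags.

1\. A common factor of $D$ and $P-c$ also divides $P^\circ-c$. The elements $P-c$ and $P^\circ-c$ are affine in the variables $z^{r_j}$ and $z^{-r_j}$, respectively, and hence irreducible. If they have a common prime factor, they differ by a unit. The exponents of $P-c$ then form a centrally symmetric set. They are affinely independent in $\mathbb Z^k$, so there are only two of them. This forces $k=2$ and $c=a_0=(-1)^na_0$. Comparing coefficients gives $a_1^2=a_2^2$.

2\. By (2.1), $D$ does not divide $P-c$. It thus suffices to show that $D$ is irreducible for almost all coefficients.

For type 1 we use Bertini's theorem (Jouanolou 1983, Théorème 6.3). If a morphism from a smooth irreducible complex variety to $\mathbb C^k$ has an image of dimension at least two, then the preimage of a general affine hyperplane is reduced and irreducible. The map $(z^{r_j}+z^{-r_j})_{1\le j\le k}$ on $(\mathbb C\setminus\{0\})^d$ has finite fibres, and $d\ge2$. So the theorem applies.

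For type 2 we have $D=\sum_{j\ge1}a_j(z^{r_j}-z^{-r_j})$. We may assume that $a_1,\dots,a_k$ are algebraically independent over $\mathbb Q$. Two of the brackets are coprime, so by Gauss's lemma $D$ is irreducible over the field $\mathbb Q(a_1,\dots,a_k)$. Its complex prime factors are therefore conjugate over this field. Since $D$ vanishes at $(1,\dots,1)$, they all do. The gradient of $D$ there is $2\sum a_j\mathbf r_j\ne0$, where $\mathbf r_j\in\mathbb Z^d$ represents $r_j$. Hence there is only one factor. ∎

## 3 Singularities of covariance functions

*The expansion of a spectral density at high frequencies lists the singularities of the covariance function. We show that their absence from a single interval forces an algebraic identity.*

### 3.1 The expansion

Let $F$ be a quotient of two elements of $\mathcal R[\lambda]$, where the denominator is monic and has the larger degree. Long division gives a formal series

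$$F=\sum_{m\ge1}F_m\lambda^{-m},\qquad F_m\in\mathcal R.$$

Denote by $\Sigma(F)\subset\Gamma$ the set of all exponents of all $F_m$.

**Lemma 1.** *Let $u\in L^2(\mathbb R)$ satisfy $\hat u=F$ for large $|\xi|$. Then $u$ is $C^\infty$ on an open interval $I$ if and only if $\Sigma(F)\cap I=\emptyset$.*

*Proof.* Write $F_m=\sum_\gamma F_{m,\gamma}z^\gamma$. For large $|\xi|$, the Fourier transform of

$$u(t)-\sum_{m\le M}\sum_\gamma F_{m,\gamma}\frac{(t-\gamma)_+^{m-1}}{(m-1)!}$$

is $O(|\xi|^{-M-1})$. This function is therefore in $C^{M-1}(\mathbb R)$. If $\Sigma(F)$ avoids $I$, then $u\in C^{M-1}(I)$ for all $M$. Otherwise take the least $M$ for which $F_M$ has an exponent $\gamma\in I$. Then $u^{(M-1)}$ jumps by $F_{M,\gamma}\neq0$ at $\gamma$. ∎

**Example 1.** For two point delays with $r_1/r_2\notin\mathbb Q$, formula (2.2) gives

$$\hat q_a=-\sum_{i,j\ge0}P^i(-P^*)^j\lambda^{-i-j-2}.$$

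Thus $q_a^{(i+j+1)}$ jumps by $(-1)^{j+1}a_1^ia_2^j$ at $ir_1-jr_2$. Every open interval contains infinitely many of these points.

### 3.2 Propagation of smoothness

Let $\mathbb K=\mathbb C(\lambda)$. Exponents and widths in $\mathbb K[\Gamma]$ are defined as before.

**Lemma 2.** *Let $B,C\in\mathbb K[\Gamma]$ be nonzero and coprime. Then the ideal $(B,C)$ contains nonzero elements of arbitrarily small width.*

*Proof.* After multiplication by monomials, $B$ and $C$ are coprime polynomials in $d$ variables, of degrees $b$ and $c$. The space $\Pi_m$ of polynomials of degree at most $m$ has dimension $\pi(m)=\binom{m+d}d$. By coprimality, the map

$$\Pi_{m-b}\oplus\Pi_{m-c}\to\Pi_m,\qquad(U,V)\mapsto UB+VC,$$

has a kernel isomorphic to $\Pi_{m-b-c}$. Its range therefore has codimension

$$\pi(m)-\pi(m-b)-\pi(m-c)+\pi(m-b-c)=O(m^{d-2}).$$

The real exponents of the monomials in $\Pi_m$ lie in an interval of length $O(m)$. For fixed $\varepsilon>0$, some interval of length $\varepsilon$ contains at least a constant times $m^{d-1}$ of them. For large $m$ the span of these monomials meets the range in a nonzero element. ∎

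We call a subset of $\mathbb R$ *locally finite* if it has no accumulation point.

**Proposition 3.** *Let $A,B,C\in\mathcal R[\lambda]$, with $B$ and $C$ monic and coprime and $\deg A<\deg BC$. Suppose that all exponents in $B$ are nonnegative and all exponents in $C$ are nonpositive. For $F=A/(BC)$ the following are equivalent.*

1. *$\Sigma(F)$ avoids a nonempty open interval.*
2. *$\Sigma(F)$ is locally finite.*
3. *There are $f\in\mathbb C[\lambda]\setminus\{0\}$ and $U,V\in\mathcal R[\lambda]$ with $fF=U/B+V/C$.*

*Proof.* Let $\mathbb L=\mathbb C((\lambda^{-1}))\supset\mathbb K$ be the field of formal Laurent series. Regard $F$ as a formal sum $\sum_\gamma F^{(\gamma)}z^\gamma$ with $F^{(\gamma)}\in\mathbb L$. Its support is $\Sigma(F)$. Such sums, with arbitrary supports, form a module over $\mathbb L[\Gamma]$.

The support of $1/B$ lies in a semigroup generated by finitely many nonnegative numbers. Hence the support of $CF=A/B$ is locally finite and bounded below. Likewise, the support of $BF=A/C$ is locally finite and bounded above.

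(1)⇒(2). Let $I$ be a bounded open interval avoided by $\Sigma(F)$. The ring $\mathbb K[\Gamma]$ is a localization of $\mathcal R[\lambda]$, so $B$ and $C$ are coprime there. Lemma 2 gives an element of $(B,C)$ of the form

$$\psi=1+\sum_{i=1}^p\psi_iz^{\gamma_i},\qquad0<\gamma_i<|I|.$$

The support of $\psi F$ is locally finite, and

$$F^{(\gamma)}=(\psi F)^{(\gamma)}-\sum_i\psi_iF^{(\gamma-\gamma_i)}.\tag{3.1}$$

Suppose that $\Sigma(F)$ has accumulation points in $[\sup I,\infty)$, and let $t$ be the smallest. The points $t-\gamma_i$ lie in $(\inf I,t)$, so they are not accumulation points. By (3.1), neither is $t$, a contradiction. The same argument works to the left of $I$ when $\psi$ is normalized at its largest exponent.

(2)⇒(3). Split $F=F_++F_-$ according to $\gamma\ge0$ and $\gamma<0$. The support of

$$BF_+=A/C-BF_-$$

is locally finite. The left side shows that it is bounded below, and the right side that it is bounded above. Thus $U_0=BF_+$ lies in $\mathbb L[\Gamma]$. So does $V_0=CF_-$, and $A=CU_0+BV_0$. Apply a $\mathbb K$-linear projection $\mathbb L\to\mathbb K$ to the coefficients in this identity, and clear denominators.

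(3)⇒(2)⇒(1). The supports of $U/B$ and $V/C$ are locally finite, and multiplication by $f$ does not change a support. ∎

## 4 Identification

*We apply Proposition 3 to the difference of two spectral densities. It yields divisibility relations that only equal weights can satisfy.*

**Theorem 1.** *Let $a$ and $\tilde a$ be stable elementary weights of the same type, and let $a$ be nondegenerate. Suppose that $q_a-\kappa q_{\tilde a}$ is $C^\infty$ on a nonempty open interval for some $\kappa>0$. Then $\tilde a=a$ and $\kappa=1$.*

Nothing is assumed about the number, size or arithmetic nature of the lags of $\tilde a$.

*Proof. Step 1: residues.* By (2.2), the Fourier transform of $q_a-\kappa q_{\tilde a}$ is $-\lambda^{2n-2}F(\lambda^n)$, where

$$F(\mu)=\frac1{(\mu-P)(\mu-P^\circ)}-\frac\kappa{(\mu-\tilde P)(\mu-\tilde P^\circ)}.$$

By Lemma 1, $\Sigma(F)$ avoids an interval. Put

$$B=(\mu-P)(\mu-\tilde P),\qquad C=(\mu-P^\circ)(\mu-\tilde P^\circ).$$

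These polynomials have no common zero and hence are coprime. Indeed, $P$ has a positive exponent and $P^\circ$ a negative one, while $\tilde P=\tilde P^\circ$ would make $\tilde a$ the zero weight, which is not stable. Proposition 3 gives $fF=U/B+V/C$.

Multiply this identity by $g\in\mathcal R[\mu]$. Working over the fraction field of $\mathcal R$, add up the residues at the zeros of $B$. The term $gV/C$ contributes nothing. The term $gU/B$ contributes the coefficient of $\mu^{-1}$ in its expansion at infinity, which lies in $\mathcal R$. Therefore

$$\frac{g(P)f(P)}D-\kappa\,\frac{g(\tilde P)f(\tilde P)}{\tilde D}\in\mathcal R.\tag{4.1}$$

*Step 2: divisibility.* For $g=\mu-\tilde P$, relation (4.1) says that $D$ divides $f(P)(P-\tilde P)$. By nondegeneracy, $\tilde P=P+DY$ with $Y\in\mathcal R$. Since $(-1)^nD^*=-D$, this gives

$$\tilde D=DG,\qquad G=1+Y+Y^*.$$

For $g=1$, relation (4.1) says that $DG$ divides $f(P)G-\kappa f(\tilde P)$. Reduce this modulo $G$ and modulo $D$. Since $f(\tilde P)\equiv f(P)$ modulo $D$, nondegeneracy yields

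$$G\mid f(\tilde P),\qquad G=\kappa+DZ\quad\text{for some }Z\in\mathcal R.\tag{4.2}$$

Suppose that $Z=0$. Then $\tilde D=\kappa D$, and a comparison of the positive exponents gives $\tilde P=\kappa P+c$ with a constant $c$. So $D$ divides $\tilde P-P=(\kappa-1)P+c$. By (2.1) this element vanishes, which proves the assertion.

*Step 3: the case $Z\ne0$ is impossible.* Choose homomorphisms $\nu_1,\nu_2:\Gamma\to\mathbb R$ dual to two lags of $a$ with irrational ratio, and put $\nu=\nu_1\cos\tau+\nu_2\sin\tau$. For a nonzero element of $\mathcal R$, let $\deg_\nu$ be the maximum of $\nu$ over its exponents. Let $\operatorname{in}(\cdot)$ be the sum of the terms attaining this maximum. Under multiplication, degrees add and initial parts multiply.

We have $D^*=\pm D$ and $G^*=G$, hence $Z^*=\pm Z$. For every $\tau$, therefore, $\deg_\nu D>0$ and $\deg_\nu Z\ge0$. Consequently,

$$\operatorname{in}G=\operatorname{in}D\cdot\operatorname{in}Z,\qquad\operatorname{in}\tilde D=(\operatorname{in}D)^2\operatorname{in}Z,\qquad\deg_\nu\tilde D>0.\tag{4.3}$$

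The difference $\deg_\nu\tilde P-\deg_\nu\tilde P^\circ$ is continuous in $\tau$ and changes sign when $\tau$ increases by $\pi$. Fix $\tau$ so that it vanishes. The common degree is at least $\deg_\nu\tilde D>0$. Thus $S=\operatorname{in}\tilde P$ has only positive exponents, $T=\operatorname{in}\tilde P^\circ$ has only negative exponents, and $E:=\operatorname{in}\tilde D=S-T$.

By (4.3), $E$ divides $(\operatorname{in}G)^2$. By (4.2), $\operatorname{in}G$ divides $\operatorname{in}f(\tilde P)$, which is a constant times a power of $S$. Hence every prime factor of $E$ divides $S$.

Let $\partial$ be the derivation with $\partial z^\gamma=\gamma z^\gamma$. If a prime power $p^m$ divides $E$, then $p^{m-1}$ divides $\partial E$. So $E$ divides $S\,\partial E$, and hence also

$$E\,\partial S-S\,\partial E=S\,\partial T-T\,\partial S.$$

The right side is nonzero, because $S$ and $T$ have different largest exponents. Its width is at most $w(S)+w(T)$. This is less than $w(E)$, since all exponents of $T$ lie strictly below those of $S$. We have reached a contradiction with (2.1). ∎

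**Remarks 1.**

- For every $\ell>0$, the law of a record of length $\ell$ distinguishes a nondegenerate stable weight from all other stable weights of its type. This remains true if the diffusion coefficient is unknown, and if an unknown independent stationary process with a $C^\infty$ covariance function is added to the record.
- The theorem is not an instance of analytic continuation. If $q_a$ were smooth on some interval, Proposition 3 would give $D\mid f(P)$, which nondegeneracy excludes.

**Example 2.** The coprimality condition cannot be removed from Theorem 1. Let $0<v<u$ with $u/v\notin\mathbb Q$, and put $x=z^u$ and $Y=-b(z^v+z^{-v})$. Consider the point delays given by

$$P=Yx,\qquad\tilde P=\tfrac13Y(x-x^3+x^5).$$

Both are stable for small $b>0$. Indeed, a characteristic root with nonnegative real part would be $O(b)$, and would then equal $-2b+O(b^2)$ or $-\frac23b+O(b^2)$, respectively.

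For $\kappa=3$, the principal parts of $\mu^2F$ at $P$ and $\tilde P$ add up to

$$\frac{Yx^3}{1+x^2}\Big(\frac1{\mu-P}-\frac{x^4}{\mu-\tilde P}\Big)=\frac{Yx^3\big((1-x^2)\mu+\frac13Yx(2x^2-1)\big)}{B}.$$

The other two poles follow by symmetry. So statement 3 of Proposition 3 holds, and $q_a-3q_{\tilde a}$ is smooth outside a locally finite set.

## 5 Estimation from short records

*We determine when the covariance function on $[0,\ell]$ detects every first-order change of the parameters. Together with Theorem 1 this gives an upper risk bound.*

Fix the type $n$ and the length $\ell>0$. Let $\Theta_k$ be the set of parameters $\theta=(a_0,\dots,a_k,r_1,\dots,r_k)$ of the stable elementary weights with $k$ lags, where $a_0$ is omitted for type 2. This set is open. On the disjoint union $\Theta$ of all $\Theta_k$ put

$$\operatorname{dist}(\theta,\theta')=\min(1,|\theta-\theta'|)$$

if both points have the same $k$, and $\operatorname{dist}(\theta,\theta')=1$ otherwise. In this section $\|\cdot\|$ is the norm of $L^2([0,\ell])$.

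### 5.1 The derivative of the covariance function

Locally uniformly in $\theta$ we have $|\chi_\theta(i\xi)|\gtrsim\langle\xi\rangle$ and $|\nabla_\theta\chi_\theta(i\xi)|\lesssim\langle\xi\rangle$. Hence $|\nabla_\theta\hat q_\theta|\lesssim\langle\xi\rangle^{-2}$. By dominated convergence, $\theta\mapsto q_\theta\in L^2(\mathbb R)$ is continuously differentiable.

**Proposition 4.** *Let $\theta\in\Theta$ be nondegenerate. For type 1, assume also that its lags are not symmetric. Then the derivative of $\theta\mapsto q_\theta\in L^2([0,\ell])$ at $\theta$ is injective.*

*Proof.* In the direction $(\dot a_j,\dot r_j)$, the derivative of $P$ is

$$\dot P=S+\lambda T,\qquad S=\sum_{j=0}^k\dot a_jz^{r_j},\qquad T=-\sum_{j=1}^ka_j\dot r_jz^{r_j}.$$

That of $P^\circ$ is $\dot P^\circ=(-1)^n(S^*-\lambda T^*)$. The monic polynomials $B=\lambda^n-P$ and $C=\lambda^n-P^\circ$ are coprime, because $C-B=D$ is a nonzero element of $\mathcal R$. The derivative of (2.2) is

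$$-\lambda^{2n-2}\,\frac{\dot PC+\dot P^\circ B}{B^2C^2}.$$

Suppose that the derivative of $q_\theta$ vanishes on $(0,\ell)$. Lemma 1 and Proposition 3, applied to $B^2$ and $C^2$, give a nonzero $f_0\in\mathbb C[\lambda]$ with

$$f_0(\dot PC+\dot P^\circ B)=UC^2+VB^2.$$

For $n=2$ we multiply by $f_0(-\lambda)$, so in both cases we may assume $f_0=f(\lambda^n)$. Now $B$ divides $C(f_0\dot P-UC)$, and hence $f_0\dot P-UC$. Thus

$$f(P)(S+\lambda T)\in(B,C)=(\lambda^n-P,\,D).\tag{5.1}$$

Let $n=2$. The ring $\mathcal R[\lambda]/(\lambda^2-P)$ is a free $\mathcal R$-module with basis $1,\lambda$. By (5.1) and nondegeneracy, $D$ divides both $S$ and $T$. So $S=T=0$ by (2.1).

Let $n=1$. Then (5.1) shows that $D$ divides $S+PT$, whose exponents lie in $[0,2r]$. Therefore $S+PT=cz^r(P+P^*)$ for a constant $c$, that is,

$$P(T-cz^r)=cz^rP^*-S.$$

All exponents on the right are at most $r$. If $T\ne cz^r$, the left side has an exponent larger than $r$. Hence $T=cz^r$ and $S=cz^rP^*$. If $c\ne0$, every $r-r_j$ belongs to $\{r_0,\dots,r_k\}$, and the lags are symmetric. So $c=0$ and $S=T=0$.

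In both cases the direction is zero, since $a_1,\dots,a_k\neq0$. ∎

### 5.2 The estimator and its risk

Let $X_1,\dots,X_N$ be independent records on $[0,\ell]$, and put

$$\bar q_N(t)=\frac1N\sum_{i=1}^NX_i(0)X_i(t).$$

Fix closed balls $K_1,K_2,\dots$ whose interiors cover $\Theta$, such that the concentric closed balls $K_m'$ of twice the radius still lie in $\Theta$.

**Definition 3.** Let $\hat m$ be the least $m\le N$ with $\min_{\theta\in K_m}\|\bar q_N-q_\theta\|\le N^{-1/4}$, or $\hat m=1$ if there is none. The estimator $\hat\theta_N$ is a measurable minimizer of $\|\bar q_N-q_\theta\|$ over $K'_{\hat m}$.

**Theorem 2.** *Let $\theta_0\in\Theta$ be nondegenerate. For type 1, assume also that its lags are not symmetric. Then $\theta_0$ has a neighbourhood $\mathcal U$ with*

$$\sup_{\theta\in\mathcal U}\mathbb E_\theta\big[\operatorname{dist}(\hat\theta_N,\theta)^2\big]^{1/2}\lesssim N^{-1/2}.$$

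*Proof.* Choose $m_1$ with $\theta_0$ in the interior of $K_{m_1}$, and put $\mathcal K=\bigcup_{m\le m_1}K'_m$. By Proposition 4 and continuous differentiability, $\|q_\theta-q_{\theta'}\|\gtrsim|\theta-\theta'|$ on an open ball around $\theta_0$. By Theorem 1 and compactness, $\|q_{\theta_0}-q_{\theta'}\|$ is bounded away from zero on the rest of $\mathcal K$. Hence there are $c>0$ and a neighbourhood $\mathcal U\subset K_{m_1}$ of $\theta_0$ with

$$\|q_\theta-q_{\theta'}\|\ge c\operatorname{dist}(\theta,\theta'),\qquad\theta\in\mathcal U,\ \theta'\in\mathcal K.\tag{5.2}$$

Let $\theta\in\mathcal U$ be the true parameter and put $e_N=\|\bar q_N-q_\theta\|$. This is the norm of a mean of independent centred variables with bounded fourth moments. So $\mathbb E_\theta[e_N^4]\lesssim N^{-2}$, uniformly on $\mathcal U$. In particular,

$$\mathbb E_\theta[e_N^2]\lesssim N^{-1},\qquad\mathbb P_\theta(e_N>N^{-1/4})\lesssim N^{-1}.$$

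Suppose that $e_N\le N^{-1/4}$ and $N\ge m_1$. Then $\hat m\le m_1$. By (5.2), $K_{\hat m}$ contains a point within distance $2N^{-1/4}/c$ of $\theta$. For $N$ beyond a bound independent of $\theta$, this implies $\theta\in K'_{\hat m}$. Then $\|q_{\hat\theta_N}-q_\theta\|\le2e_N$, and (5.2) gives $\operatorname{dist}(\hat\theta_N,\theta)\le2e_N/c$. On the complementary event the loss is at most one. ∎

**Corollary 1.** *For every $\ell>0$ and $k\ge2$, there is an open subset of $\Theta_k$ of full Lebesgue measure on which $\hat\theta_N$ converges locally uniformly with rate $N^{-1/2}$.*

*Proof.* Almost every parameter has rationally independent lags and $|a_1|\ne|a_2|$. Such lags are not symmetric, and the weight is nondegenerate by Proposition 2. Take the union of the neighbourhoods from Theorem 2. ∎

## 6 Lower risk bounds

*The rate in Theorem 2 is optimal. For records shorter than the memory, the exclusion of symmetric point delays is necessary.*

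**Lemma 3.** *Let $a$ and $\tilde a$ be stable weights. Suppose that $q_{\tilde a}-q_a$ agrees on $[-\ell,\ell]$ with the inverse Fourier transform of $\phi\hat q_a$, where $\phi\in L^2(\mathbb R)$ is real and even and $|\phi|\le\frac12$. Then the laws of a record satisfy the Kullback–Leibler bound*

$$\mathrm{KL}(\mathbb P_{\tilde a},\mathbb P_a)\lesssim\|\phi\|_{L^2(\mathbb R)}^2,$$

*with a constant depending only on $a$ and $\ell$.*

*Proof.* Let $\mathcal H$ be the closure in $L^2(\hat q_a\,d\xi/2\pi)$ of the Fourier transforms of measures on $[0,\ell]$. On $\mathcal H$ the two covariance forms are given by $\mathrm{Id}$ and $\mathrm{Id}+M$, where $M$ is the compression of multiplication by $\phi$. We have $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, so the divergence is at most $\frac12\|M\|_{HS}^2$.

Let $\eta$ be a smooth cutoff equal to one on $[0,\ell]$. For a measure $\mu$ on this interval,

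$$|\hat\mu(\xi)|\lesssim\|\eta e^{-i\xi\cdot}\|_{H^1}\|\mu\|_{H^{-1}}\lesssim\langle\xi\rangle\|\hat\mu\|_{\mathcal H}.$$

An orthonormal basis $(e_j)$ of $\mathcal H$ therefore satisfies $\sum_j|e_j(\xi)|^2\lesssim\langle\xi\rangle^2$. Hence

$$\|M\|_{HS}^2\lesssim\int\phi^2\sum_j|e_j|^2\,\hat q_a\,d\xi\lesssim\int\phi^2\,d\xi.\qquad∎$$

**Theorem 3.** *Let $\mathcal U$ be a neighbourhood of $\theta_0\in\Theta_k$ with $k\ge1$. Put*

$$R_N=\inf_{\tilde\theta_N}\sup_{\theta\in\mathcal U}\mathbb E_\theta\big[\operatorname{dist}(\tilde\theta_N,\theta)^2\big]^{1/2},$$

*where the infimum runs over all estimators based on $N$ records of length $\ell$.*

1. *Always $R_N\gtrsim N^{-1/2}$.*
2. *If $\theta_0$ is of type 1 with symmetric lags and $\ell<r$, then $R_N\gtrsim N^{-1/3}$.*

*Proof.* We use the two-point method (Tsybakov 2009, Theorem 2.2). If $\mathcal U$ contains a parameter at distance of order $\varepsilon$ from $\theta_0$ whose divergence per record is $O(N^{-1})$, then $R_N\gtrsim\varepsilon$.

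1\. Multiply the weight by $1+\varepsilon$. The relative change $\phi$ of the spectral density is $O(\varepsilon\langle\xi\rangle^{-1})$. By Lemma 3 the divergence is $O(\varepsilon^2)$. Take $\varepsilon=N^{-1/2}$.

2\. For small $\varepsilon>0$, move the largest lag from $r$ to $r+\varepsilon$, and replace each $a_j$ by $a_j-\varepsilon a_ka_{k-j}$. Write the new characteristic function as $\chi-\Delta$. On the imaginary axis $\bar\chi=-\lambda-P^*$, and the symmetry of the lags gives

$$\Delta=z^r(\varepsilon a_k\bar\chi+\rho),\qquad\rho=a_k\big((1-\varepsilon a_0)(e^{-\varepsilon\lambda}-1)+\varepsilon\lambda\big).$$

Directly from the definitions, $|\Delta|\lesssim\min(1,\varepsilon\langle\xi\rangle)$ and

$$|\Delta|^2+|\rho|\lesssim\min(\varepsilon^2\langle\xi\rangle^2,\varepsilon\langle\xi\rangle).\tag{6.1}$$

The spectral density changes by

$$|\chi-\Delta|^{-2}-|\chi|^{-2}=2\operatorname{Re}\frac{\Delta}{\chi^2\bar\chi}+O\big(|\Delta|^2\langle\xi\rangle^{-4}\big),$$

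where

$$\frac\Delta{\chi^2\bar\chi}=z^r\Big(\frac{\varepsilon a_k}{\chi^2}-\frac\rho{\chi^3}\Big)+\frac{z^r\rho\,(\chi+\bar\chi)}{\chi^3\bar\chi}.\tag{6.2}$$

By stability, the large bracket in (6.2) belongs to the Hardy space of the right half-plane. By the Paley–Wiener theorem, the first summand is the Fourier transform of a function supported in $[r,\infty)$. Neither this summand nor its conjugate affects the covariance function on $[-\ell,\ell]$.

The second summand is $O(|\rho|\langle\xi\rangle^{-4})$, because $\chi+\bar\chi$ is bounded. In view of (6.1), Lemma 3 applies with

$$|\phi(\xi)|\lesssim\min(\varepsilon^2,\varepsilon\langle\xi\rangle^{-1}),\qquad\|\phi\|_{L^2}^2\lesssim\varepsilon^3.$$

Take $\varepsilon=N^{-1/3}$. ∎

## 7 Conclusion

For general weights a record has to be at least as long as the memory. For nondegenerate point delays and step functions any positive length suffices to identify the weight within its class. Apart from symmetric point delays, shortening the records does not change the rate $N^{-1/2}$ either.

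Three points are not settled here. Example 2 concerns identification modulo smooth functions with an unknown diffusion coefficient. It does not decide whether a degenerate weight with incommensurate lags can share the exact law of a short record with another weight of its type. For symmetric point delays we have only a lower risk bound. Finally, our proof does not show how the constant in Theorem 2 grows as $\ell\to0$, which matters for the sample sizes needed in practice.
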